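# Symmetric Convex Regularization on Arbitrary Designs: The $\ell_1$ Norm Is Essentially Optimal for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-support norm, the elastic net and ordered weighted $\ell_1$ norms are used on correlated designs where the $\ell_1$ norm may fail. We bound how much they, or any convex regularizer invariant under signed permutations, can gain in sparse recovery. The design matrix and the support are arbitrary. The $k$ nonzero coefficients are i.i.d. from any symmetric atomless law, and the competing regularizer may be chosen after seeing the signal. We prove three comparisons. First, the $\ell_1$ norm fails at most about $\sqrt{\pi k}/2$ times as often as the whole class fails, and we find the exact constant. Against a fixed regularizer such as the $k$-support norm, the sharp constant is $2$. Second, the best stability margin in the class exceeds that of $\ell_1$ by $O(\log k/\sqrt k)$ on average. Third, if the class succeeds with constant slack on even a $1/k$ fraction of signals, then polylogarithmically many extra Gaussian measurements make $\ell_1$ succeed on almost all of them. As an application, no regularizer in the class improves the phase transition of $\ell_1$ for a wide family of correlated Gaussian designs.

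## Introduction

In sparse recovery one observes $y=Xw^*$, possibly with noise, and seeks the $k$-sparse vector $w^*\in\mathbb R^d$. The standard convex method minimizes the $\ell_1$ norm over the solutions of $Xw=y$. It can fail when the columns of $X\in\mathbb R^{n\times d}$ are correlated. Replacements proposed for this situation include the elastic net (Zou and Hastie 2005), the $k$-support norm (Argyriou, Foygel, and Srebro 2012) and ordered weighted $\ell_1$ norms (Figueiredo and Nowak 2016).

De Vazelhes et al. (2024) gave a condition under which iterative regularization with the $k$-support norm (IRKSN) recovers $w^*$. Their condition depends on the magnitudes of $w^*$, whereas the success of $\ell_1$ depends only on its signs. They exhibit an instance that IRKSN solves and $\ell_1$ does not, and they ask what happens for support norms of other orders.

Behind this lies a broader question: *how many signals can such regularizers recover that $\ell_1$ cannot?* Answers are known for isotropic random designs, but those are not the designs for which these regularizers were introduced. We answer the question for every fixed design, and for all symmetric convex regularizers at once.

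**Contributions.**

1. We compare failure probabilities, with the best possible constants (Theorem 6).
2. We compare stability to noise, with a rate that is optimal up to a logarithm (Theorem 7). This yields the optimality of the $\ell_1$ phase transition under correlation (Corollary 9).
3. We show that even rare success of the class forces $\ell_1$ to be close to success on almost all signals (Theorem 8). The proof uses a contraction principle for events of small probability, in which the weights are unbounded and may depend on the signs.

| Work | Design | Competitors |
|---|---|---|
| Wang, Weng, and Maleki (2022) | i.i.d. Gaussian, $k\asymp n\asymp d$ | ordered weighted $\ell_1$ norms |
| Celentano and Montanari (2022) | i.i.d. Gaussian, asymptotic | convex penalties |
| Tan, Yang, and Rush (2026) | right-rotationally invariant, asymptotic | convex penalties |
| Traonmilin, Gribonval, and Vaiter (2024) | described by restricted isometry constants | convex regularizers, uniform recovery |
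| **This paper** | **any fixed matrix** | **symmetric convex regularizers, chosen knowing $w^*$** |

*Table 1: Settings in which the limits of convex regularization have been studied.*

## Preliminaries

**Notations.** The support of $w^*$ is $S$, with $|S|=k<d$ and complement $\bar S$. Its sign vector is $s\in\{\pm1\}^S$. Subscripts restrict vectors and the columns of matrices, and $x_\ell$ is a column of $X$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $H_k=\sum_{i\le k}1/i$. The letters $C,c$ denote positive absolute constants. When the magnitudes of $w^*_S$ are distinct, $\pi(1),\dots,\pi(k)$ lists $S$ by decreasing magnitude.

**Related works.** Table 1 lists the closest results. The nearest in its conclusion is that of Wang, Weng, and Maleki (2022): for i.i.d. Gaussian designs at low noise, the Lasso is the best ordered weighted $\ell_1$ estimator of signals without ties. Our proofs use no randomness in the design.

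They rely on several classical ideas. Theorem 6(b) is Kahane's contraction principle (Ledoux and Talagrand 1991, Chapter 4) applied to a set of dual certificates. We count orderings with a theorem of Zaslavsky (1977), in the spirit of the work of Kabluchko, Vysotsky, and Zaporozhets (2017) on random walks. Theorem 7 uses the lemma of Spitzer (1956), and Soloff, Guntuboyina, and Pitman (2019) make a related computation for isotonic regression. Theorem 8 builds on the coupling of Marton (1996).

**Symmetric regularization.**

**Definition 1.** A *symmetric regularizer* is a convex function $R:\mathbb R^d\to\mathbb R$ that is invariant under permutations and sign changes of the coordinates. We call $w^*$ an *$R$-minimizer* if it minimizes $R$ over $\{w:Xw=Xw^*\}$. We say that $R$ *recovers* $w^*$ if $w^*$ is the only minimizer, and that $R$ *fails* otherwise.

All the regularizers named above are symmetric. The descent cone of $R$ is
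$$D_R=\{h: R(w^*+th)\le R(w^*)\text{ for some }t>0\}.$$
Thus $R$ recovers $w^*$ if and only if $D_R\cap\ker X=\{0\}$. The subscript $1$ refers to the $\ell_1$ norm, so
$$D_1=\{h:\langle s,h_S\rangle+\|h_{\bar S}\|_1\le0\}.$$

**Definition 2.** The *margin* of $R$, and its *sensitivity* to a noise vector $\xi$, are
$$\lambda_R=\inf_{h\in D_R,\ \|h\|=1}\|Xh\|,\qquad e_R=\sup_{h\in D_R,\ \|Xh\|\le1}\langle\xi,Xh\rangle .$$

Both quantities are standard. If the noise has norm at most $\delta$, minimizing $R$ subject to $\|Xw-y\|\le\delta$ gives the linear rate $\|\hat w-w^*\|\le2\delta/\lambda_R$ (Chandrasekaran et al. 2012). If the noise is $\sigma\xi$, least squares over $\{R\le R(w^*)\}$ satisfies $\|X(\hat w-w^*)\|/\sigma\to e_R$ as $\sigma\to0$ (see Oymak and Hassibi 2016).

For exact recovery, the design enters through the closed, convex, origin-symmetric set
$$K=\{X_S^\top v:\ \|X_{\bar S}^\top v\|_\infty\le1\}\subset\mathbb R^S .$$
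The vector $w^*$ is an $\ell_1$-minimizer if and only if $s\in K$. For $\eta\in[0,1)$, we call $a\in[1,\infty)^S$ a *certificate with slack $\eta$* if
$$s\circ a\in(1-\eta)K .$$
The certificate is *ordered* if $a_{\pi(1)}\ge\dots\ge a_{\pi(k)}$.

The IRKSN condition of de Vazelhes et al. (2024) requires that $w^*_S$ lie in the row space of $X_S$ and that
$$\max_{\ell\notin S}|\langle X_S^\dagger x_\ell,w_S^*\rangle|<\min_{j\in S}|w_j^*|.$$
Taking $v$ proportional to $(X_S^\top)^\dagger w_S^*$ shows that $|w^*_S|/\min_{j\in S}|w^*_j|$ is then a certificate with positive slack.

## The Best Regularizer

For a given signal, one symmetric regularizer is at least as good as all the others. Let $R_*$ be the norm whose unit ball is the convex hull of the signed permutations of $w^*$. This is an orbit regularizer in the sense of Negrinho and Martins (2014). It requires the magnitudes of $w^*$, so it serves only as a benchmark. The subscript $*$ refers to $R_*$.

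**Proposition 3.** *Suppose that the magnitudes of $w_S^*$ are distinct.*

*(i) $D_*\subseteq D_R$ for every symmetric regularizer $R$. Hence $\lambda_*=\max_R\lambda_R$ and $e_*=\min_Re_R$.*

*(ii) $D_*=\big\{h\in D_1:\ \sum_{i\le j}s_{\pi(i)}h_{\pi(i)}\le0\text{ for all }j<k\big\}$.*

*(iii) Some symmetric regularizer recovers $w^*$ if and only if some $g=X^\top v$ satisfies*
$$s_{\pi(1)}g_{\pi(1)}>\dots>s_{\pi(k)}g_{\pi(k)}>\|g_{\bar S}\|_\infty. \tag{1}$$

*Proof.* See Appendix B. ∎

The $\ell_1$ norm needs $g_S=s$, while (1) leaves $k$ real parameters free. We will see that, for a typical ordering, only about $\log k$ of them are effective.

## Main Results

### Assumptions

The design $X$ and the support $S$ are arbitrary and fixed. We consider two models for the signal.

**Assumption 4 (generic coefficients).** The entries of $w^*_S$ are i.i.d. from a symmetric law without atoms.

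**Assumption 5 (fixed magnitudes and regularizer).** The magnitudes of $w^*_S$ are arbitrary and fixed, and $s$ is uniform. A symmetric regularizer $R$ is fixed. Its restriction to $\mathbb R^S$ is differentiable at $w^*_S$, with nonzero partial derivatives.

Under Assumption 5, let $a^R$ be the vector of absolute values of these derivatives, divided by the smallest one. It does not depend on $s$. Whenever $w^*$ is an $R$-minimizer, $a^R$ is a certificate with slack $0$ (Lemma B.1).

### Discussion on the Assumptions

**What is used.** From Assumption 4 we use only that $s$ and $\pi$ are uniform and independent. The law may have any scale and any tails.

**Support norms of every order.** The squared $r$-support norm equals
$$\inf\Big\{\sum_iw_i^2/\theta_i:\ 0<\theta_i\le1,\ \sum_i\theta_i\le r\Big\}$$
(McDonald, Pontil, and Stamos 2016). For its restriction to $\mathbb R^S$, the optimal $\theta_S$ at $w_S^*$ is unique, so the gradient is $(2w^*_i/\theta_i)_{i\in S}$. Assumption 5 therefore holds for every order $r$ and all magnitudes. It also holds for the regularizer of IRKSN and for the elastic net.

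**Why some restrictions are needed.** Without symmetry, $R$ could encode $S$. Without convexity, it could count nonzero entries. Tied magnitudes can also be exploited: the $\ell_\infty$ norm recovers a vector of signs from about $d/2$ Gaussian measurements (Mangasarian and Recht 2011).

### Failure Probability Bound

**Theorem 6.** *(a) Under Assumption 4,*
$$\mathbb P(\ell_1\text{ fails})\ \le\ \frac{4^k}{2\binom{2k}{k}}\ \mathbb P(\text{every symmetric regularizer fails}).$$
*The constant is asymptotic to $\sqrt{\pi k}/2$, and it is attained for every $k$.*

*(b) Under Assumption 5,*
$$\mathbb P(w^*\text{ is not an }\ell_1\text{-minimizer})\ \le\ 2\,\mathbb P(w^*\text{ is not an }R\text{-minimizer}).$$
*The constant $2$ is attained by the $k$-support norm.*

*Proof.* See Appendix C. Sharpness is shown in Examples 2 and 3. ∎

**Discussion.** If any rule for choosing a regularizer fails with probability $e^{-\gamma k}$, then $\ell_1$ achieves the same exponent. This includes rules that look at the signal. Part (a) is uninformative when the whole class fails with probability much larger than $1/\sqrt k$. The next two theorems also cover that range.

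### Stability Bound

**Theorem 7.** *Suppose that Assumption 4 holds and $\|X_S\|_F^2\le k$, as is the case for unit columns. Then*
$$\mathbb E\,[\lambda_*-\lambda_1]\le\frac{2H_k}{\sqrt k}.$$
*If $\xi$ is independent of $w^*$ and $\mathbb E\,\xi\xi^\top\preceq I$, then also*
$$\mathbb E\Big[\lambda_1\,\frac{e_1-e_*}{1+e_*}\Big]\le\frac{2H_k}{\sqrt k}.$$

*Proof.* See Appendix D. ∎

**Discussion.** Both integrands are nonnegative, so Markov's inequality applies. In particular, the probability that $\ell_1$ fails while some symmetric regularizer has margin at least $\lambda$ is at most $2H_k/(\lambda\sqrt k)$.

Similarly, when $\lambda_1\gg\log k/\sqrt k$, the second bound gives $1+e_1=(1+o(1))(1+e_*)$ in probability. The low-noise prediction error of the constrained Lasso is then optimal in the class, including its leading constant. Example 4 shows that the rate $1/\sqrt k$ in the first bound cannot be improved.

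### Measurement Bound

**Theorem 8.** *Fix $\eta\in[0,1)$ and $\beta\in(0,1)$. Define $p$ and $t$ in one of the following two ways, and suppose $p>0$.*

- *Under Assumption 4, $p$ is the probability that an ordered certificate with slack $\eta$ exists, and $t^2=C\log^2(2k/p)\log(2k)$.*
- *Under Assumption 5, $p$ is the probability that $a^R$ is a certificate with slack $\eta$, and $t^2=4\log(1/p)$.*

*Then*
$$\mathbb E\,\operatorname{dist}\big(s,(1-\eta)K\big)^2\le t^2. \tag{2}$$
*With $\tau=2t+4\sqrt{\log(4/\beta)}$, this has two consequences.*

*(i) Suppose $\tau\le\sqrt k/2$. With probability at least $1-\beta$, there is a matrix $M$ of rank at most one, with $\|M\|\le2\tau/\sqrt k$, such that $w^*$ is an $\ell_1$-minimizer once $X_S$ is replaced by $X_S(I+M)$.*

*(ii) Suppose $\eta>0$. Append to $X$ at least $C\eta^{-2}\tau^2\log(2d)$ independent standard Gaussian rows. Then $\ell_1$ recovers $w^*$ with probability at least $1-2\beta$.*

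*Proof.* See Appendix E. ∎

**Discussion.** For $\eta=0$, the number $p$ is at least the probability that the class, or $R$, recovers $w^*$. The distance in (2) could a priori be as large as $\sqrt k$.

Suppose that the class recovers a $1/k$ fraction of the signals. By (i), all but a $1/k$ fraction are $\ell_1$-minimizers after a relative perturbation of the design of size $O(\log^{3/2}k/\sqrt k)$. If the slack is constant, then by (ii) $O(\log^3k\,\log d)$ extra measurements suffice for exact recovery. These measurements are chosen without knowing $X$, $S$ or $w^*$. In this sense, the whole class is worth only polylogarithmically many measurements.

Conversely, suppose that $\ell_1$ is far from success, with $\mathbb E\operatorname{dist}(s,K)^2\ge\gamma k$. Then a support norm of any fixed order recovers at most a fraction $e^{-\gamma k/4}$ of the sign patterns, whatever the magnitudes.

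## Illustrating Examples

**Example 1.** In Example 1 of de Vazelhes et al. (2024), the magnitudes are $(1,1,4)$ and $K=\{u:N(u)\le1\}$, where
$$N(u)=\max\Big(\frac{|9u_1+6u_2+2u_3|}{11},\ \frac{|5u_1+14u_2+2u_3|}{15}\Big).$$
The $\ell_1$ norm recovers $w^*$ when $N(s)<1$. The IRKSN condition is $N(w^*_S)<1$.

| $\pm s$ | $(+,+,+)$ | $(+,+,-)$ | $(+,-,+)$ | $(+,-,-)$ |
|---|---|---|---|---|
| $N(s)$ | $17/11$ | $13/11$ | $\mathbf{7/15}$ | $\mathbf{11/15}$ |
| $N(w_S^*)$ | $23/11$ | $\mathbf{11/15}$ | $1$ | $17/15$ |

That paper considers the pattern $(+,+,-)$. Over all eight patterns, $\ell_1$ recovers four and the IRKSN condition holds for two.

**Example 2.** Let $x_1,x_2$ be linearly independent and let $x_3=2x_1-4x_2$. Take $S=\{1,2\}$ and magnitudes $(2,1)$. The set $K=\{u:|2u_1-4u_2|\le1\}$ contains no sign vector, so $w^*$ is never an $\ell_1$-minimizer.

When $s_1=s_2$, the vector $w^*$ lies in the row space of $X$. It is also a subgradient at $w^*$ of half the squared $2$-support norm. So $w^*$ minimizes that norm with probability at least $1/2$, and Theorem 6(b) holds with equality.

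A direct sum of $r$ copies, with the $2r$-support norm, has $p=2^{-r}$ and $\operatorname{dist}(s,K)^2\ge r/20$. The order $\log(1/p)$ in Theorem 8 is therefore optimal.

**Example 3.** Let $\ker X$ be spanned by $h$, where $h_S=(2,4,\dots,2^k)$ and $h_{\bar S}=0$. One of $\pm h$ lies in $D_1$, so $\ell_1$ always fails. By Proposition 3, every symmetric regularizer fails exactly when the $k$ partial sums of $s_{\pi(i)}h_{\pi(i)}$ all have the same sign. By Fact F.3, this has probability $2\binom{2k}k4^{-k}$. So Theorem 6(a) holds with equality.

**Example 4.** Let $k\ge3$, $h=\mathbf 1_S/\sqrt k$ and $X=I-hh^\top$. Then $\lambda_1=0$. With probability $1/8$, the three largest entries of $w^*$ have signs $(+,-,-)$. The constraints on the first and third partial sums then put both $h$ and $-h$ at distance at least $1/\sqrt{3k}$ from $D_*$.

For a unit vector $u$, the norm $\|Xu\|$ is the distance from one of $\pm h$ to the ray through $u$. Hence $\lambda_*\ge1/\sqrt{3k}$ on this event, and $\mathbb E[\lambda_*-\lambda_1]\ge1/(8\sqrt{3k})$.

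## Correlated Gaussian Designs

Let $X^{(n)}$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, independent of $w^*$. Assume that $\Sigma_{jj}\le1$ for all $j$ and that $\Sigma\succeq\mu I$ with $\mu>0$.

**Corollary 9.** *Under Assumption 4, for $0<\theta\le1$ and $n'\ge(1+\theta)n$,*
$$\begin{aligned}\mathbb P\big(\ell_1\text{ recovers }w^*\text{ from }X^{(n')}\big)\ \ge\ &\mathbb P\big(\text{some symmetric regularizer recovers }w^*\text{ from }X^{(n)}\big)\\&-\frac{32H_k}{\theta\sqrt{\mu k}}-Ce^{-c\theta^2n}.\end{aligned}$$

*Proof.* See Appendix D. ∎

Thus, if $\mu\gg\log^2k/k$ and $n\to\infty$, the $\ell_1$ norm needs at most $1+o(1)$ times as many measurements as the best symmetric regularizer.

This covers the covariance $\Sigma_{ij}=\rho^{|i-j|}$ with fixed $\rho\in[0,1)$ and Gaussian coefficients, for which one can take $\mu=(1-\rho)/(1+\rho)$. That is the model simulated by de Vazelhes et al. (2024). Their experiments use $k=10$ and substantial noise, so they lie outside the regime of the corollary.

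## Conclusion

For generic coefficients, no design allows symmetric convex regularization to improve substantially on the $\ell_1$ norm, in the three senses of Theorems 6–8. The gains that do occur are confined to rare signals or to instances that are nearly ill-posed.

The results concern exact recovery and stability at low noise. They do not compare estimators at low signal-to-noise ratio. We also do not know the best power of $\log k$ in Theorems 7 and 8.

## References

Amelunxen, D.; Lotz, M.; McCoy, M. B.; and Tropp, J. A. 2014. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3.

Argyriou, A.; Foygel, R.; and Srebro, N. 2012. Sparse prediction with the $k$-support norm. *NeurIPS*.

Celentano, M.; and Montanari, A. 2022. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50.

Chandrasekaran, V.; Recht, B.; Parrilo, P. A.; and Willsky, A. S. 2012. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12.

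de Vazelhes, W.; Mukhoty, B.; Yuan, X.-T.; and Gu, B. 2024. Iterative regularization with $k$-support norm: an important complement to sparse recovery. *AAAI*. arXiv:2401.05394.

Figueiredo, M.; and Nowak, R. 2016. Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. *AISTATS*.

Kabluchko, Z.; Vysotsky, V.; and Zaporozhets, D. 2017. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis*, 27.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Mangasarian, O. L.; and Recht, B. 2011. Probability of unique integer solution to a system of linear equations. *European Journal of Operational Research*, 214.

Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6.

McDonald, A. M.; Pontil, M.; and Stamos, D. 2016. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17.

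Negrinho, R.; and Martins, A. 2014. Orbit regularization. *NeurIPS*.

Oymak, S.; and Hassibi, B. 2016. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16.

Soloff, J. A.; Guntuboyina, A.; and Pitman, J. 2019. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 13.

Spitzer, F. 1956. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 82.

Talagrand, M. 1996. A new look at independence. *Annals of Probability*, 24.

Tan, B.; Yang, A.; and Rush, C. 2026. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Traonmilin, Y.; Gribonval, R.; and Vaiter, S. 2024. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13.

Tropp, J. A. 2015. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*. Birkhäuser.

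Wang, S.; Weng, H.; and Maleki, A. 2022. Does SLOPE outperform bridge regression? *Information and Inference*, 11.

Zaslavsky, T. 1977. A combinatorial analysis of topological dissections. *Advances in Mathematics*, 25.

Zou, H.; and Hastie, T. 2005. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society B*, 67.

# Appendix

## A. Notations and Definitions

We identify $S$ with $\{1,\dots,k\}$ and write $\mathbf 1_B$ for the indicator vector of a set $B$. The letter $Q$ denotes a nonempty convex subset of $\mathbb R^k$ with $Q=-Q$.

Let $\Pi$ be the partition of $S$ into the cycles of a uniform random permutation, and let $q$ be its number of blocks. A given partition has probability $\prod_B(|B|-1)!/k!$. The generating function $\mathbb E z^q=\prod_{i\le k}(z+i-1)/i$ gives
$$\mathbb E\,2^{-q}=\binom{2k}k4^{-k},\qquad \mathbb E\,2^q=k+1. \tag{3}$$
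The expected number of blocks of size $l$ is $1/l$. So, if $B_l$ is a uniform $l$-subset of $S$, every function $\varphi$ satisfies
$$\mathbb E\sum_{B\in\Pi}\varphi(B)=\sum_{l=1}^k\frac1l\,\mathbb E\,\varphi(B_l). \tag{4}$$

For a standard Gaussian vector $\zeta$, the Gaussian width of a set $T$ is $\mathrm w(T)=\mathbb E\sup_{h\in T}\langle\zeta,h\rangle$. The statistical dimension $\mathrm{sd}(D)$ of a closed convex cone $D$ is the expected squared norm of the projection of $\zeta$ on $D$. The set of unit vectors in $D$ has width at most $\sqrt{\mathrm{sd}(D)}$.

## B. Conditions for Recovery

Let $K_<=\{X_S^\top v:\|X_{\bar S}^\top v\|_\infty<1\}$. If $u=X_S^\top v$ and $h\in\ker X$, then
$$|\langle u,h_S\rangle|=|\langle X_{\bar S}^\top v,h_{\bar S}\rangle|\le\|X_{\bar S}^\top v\|_\infty\|h_{\bar S}\|_1. \tag{5}$$
This gives the usual sufficient condition: if $X_S$ is injective and $s\in K_<$, then $\ell_1$ recovers $w^*$. Indeed, a nonzero $h\in\ker X$ then has $h_{\bar S}\neq0$, and (5) shows that $h\notin D_1$.

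*Proof of Proposition 3.* (i) Let $P$ be the unit ball of $R_*$, so that $D_*$ is the cone generated by $P-w^*$. Every symmetric regularizer satisfies $R\le R(w^*)$ on $P$.

(ii) The polar cone $\mathcal N$ of $D_*$ consists of the vectors $g$ for which $w^*$ maximizes $\langle g,\cdot\rangle$ among its signed permutations. We claim that $\mathcal N$ is described by (1) with weak inequalities. These inequalities are necessary, as one sees by exchanging two consecutive magnitudes, or by moving the smallest one to a position in $\bar S$ with either sign. They are sufficient by the rearrangement inequality.

Hence $\mathcal N$ is generated by the vectors $s\circ\mathbf 1_{\{\pi(1),\dots,\pi(j)\}}$ for $j<k$, together with the vectors $g$ such that $g_S=s$ and $\|g_{\bar S}\|_\infty\le1$. The cone $D_*$ is finitely generated, so it is the polar of $\mathcal N$. This gives (ii).

(iii) Condition (1) says that the row space of $X$ meets the interior of $\mathcal N$. If it does so at $g$, then $\langle g,h\rangle<0$ for every nonzero $h\in D_*$. So $D_*\cap\ker X=\{0\}$, and $R_*$ recovers $w^*$. If it does not, separation gives a nonzero $h\in\ker X$ with $\langle h,\cdot\rangle\le0$ on $\mathcal N$. Then $h\in D_*$, and every symmetric regularizer fails by (i). ∎

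**Lemma B.1.** *Under Assumption 5, if $w^*$ is an $R$-minimizer, then $s\circ a^R\in K$.*

*Proof.* Optimality gives $g=X^\top v\in\partial R(w^*)$, and $g_S$ is the gradient of the restriction of $R$. Move entry $i\in S$ to a position $\ell\notin S$, giving it the sign of $g_\ell$. This leaves $R$ unchanged, so the subgradient inequality gives $|w_i^*|(|g_\ell|-s_ig_i)\le0$. Thus $s_ig_i\ge\|g_{\bar S}\|_\infty$ for all $i\in S$. Now divide $v$ by $\min_{i\in S}|g_i|>0$. ∎

## C. Proof of Theorem 6

The first lemma replaces an ordered certificate by one with only $q$ free parameters.

**Lemma C.1.** *Let $s$ and $\pi$ be uniform, and let $s,\pi,\Pi$ be independent. Consider two events:*

- *$\mathcal E_Q$: some $a\in[1,\infty)^k$ with $a_{\pi(1)}>\dots>a_{\pi(k)}$ satisfies $s\circ a\in Q$.*
- *$\mathcal F_Q$: some $a\in[1,\infty)^k$ that is constant on each block of $\Pi$ satisfies $s\circ a\in Q$.*

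*Then $\mathbb P(\mathcal E_Q)\le\mathbb P(\mathcal F_Q)$.*

*Proof.* Fix $s$. The set $U_0=\{a\in[1,\infty)^k:s\circ a\in Q\}$ is convex. For each strict ordering of the coordinates that occurs in $U_0$, choose one point realizing it. If there is none, there is nothing to prove. Otherwise let $U_1\subseteq U_0$ be the convex hull of these points.

Each permutation has a fixed subspace, made of the vectors that are constant on its cycles. Since $U_1$ is compact, a small enough open convex neighborhood $U$ of $U_1$ meets exactly the same fixed subspaces as $U_1$. Apply Fact F.1 to $U$. The number of strict orderings occurring in $U_0$ is at most the number of permutations whose fixed subspace meets $U_0$. Divide by $k!$ and average over $s$. ∎

**Lemma C.2.** $\mathbb P(\mathcal F_Q^c)\ge2\binom{2k}k4^{-k}\,\mathbb P(s\notin Q)$.

*Proof.* Condition on $\Pi=\{B_1,\dots,B_q\}$. Call two sign vectors equivalent if they differ by flipping whole blocks. Each class has $2^q$ members.

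Let $s\notin Q$, and suppose that $\mathcal F_Q$ holds for every member of its class. For each $\varsigma\in\{\pm1\}^q$ there is then $y^\varsigma\in\mathbb R^q$ with
$$\varsigma_by^\varsigma_b\ge1\ \text{ for all }b,\qquad \sum_by^\varsigma_b\,s\circ\mathbf 1_{B_b}\in Q.$$
Given $z\in\mathbb R^q$, choose $\varsigma$ to match its signs. Then $\langle z,y^\varsigma\rangle\ge\|z\|_1\ge\langle z,\mathbf 1\rangle$. By separation, $\mathbf 1$ lies in the convex hull of the $y^\varsigma$. This gives $s\in Q$, a contradiction.

So $\mathcal F_Q$ fails for some member of the class, and by symmetry also for its negative. The classes that contain a point outside $Q$ have total probability at least $\mathbb P(s\notin Q)$. Hence
$$\mathbb P(\mathcal F_Q^c\mid\Pi)\ge2^{1-q}\,\mathbb P(s\notin Q),$$
and (3) finishes the proof. ∎

*Proof of Theorem 6(a).* Suppose first that $X_S$ is injective, and take $Q=K_<$. If some symmetric regularizer recovers $w^*$, dividing (1) by $|g_{\pi(k)}|$ shows that $\mathcal E_Q$ holds. If $\ell_1$ fails, then $s\notin Q$. Lemmas C.1 and C.2 give the claim.

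Otherwise the range of $X_S^\top$ lies in a hyperplane through the origin. By (1), recovery implies that this hyperplane meets the open cone
$$\{u:s_{\pi(1)}u_{\pi(1)}>\dots>s_{\pi(k)}u_{\pi(k)}>0\}.$$
There are finitely many such cones. A small generic rotation therefore gives a hyperplane $Q$ that meets every cone met by the original one and contains no sign vector. After rescaling $u$, recovery implies $\mathcal E_Q$. Since $\mathbb P(s\notin Q)=1$, the two lemmas again give the claim. ∎

*Proof of Theorem 6(b).* Order the coordinates so that $a=a^R$ is nonincreasing, and put
$$\nu_j=1/a_j-1/a_{j-1},\qquad 1/a_0=0. \tag{6}$$
Then $\nu_j\ge0$ and $\sum_{j\le i}\nu_j=1/a_i\le1$. With $V_j=(0,\dots,0,s_ja_j,\dots,s_ka_k)$, we have $s=\sum_j\nu_jV_j$.

If $s\notin K$, there is therefore a largest index $J$ with $V_J\notin K$. The event $\{J=j\}$ depends only on $s_j,\dots,s_k$. Moreover, $V_j$ is the midpoint of $s\circ a$ and the vector obtained by flipping its first $j-1$ signs. On $\{J=j\}$, at least one of these two vectors is outside $K$. Thus
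$$\mathbb P(J=j)\le2\,\mathbb P(J=j,\ s\circ a\notin K).$$
Sum over $j$ and apply Lemma B.1. ∎

## D. Proofs of Theorem 7 and Corollary 9

The next lemma shows that a descent direction of $\ell_1$ needs only a small correction to become a descent direction of every symmetric regularizer.

**Lemma D.1.** *Suppose that Assumption 4 holds and $\xi$ is independent of $w^*$. Let $h\in D_1$ be a unit vector depending only on $(s,\xi)$. There is a random vector $f$ such that $h-f\in D_*$ and, for every matrix $L$ depending only on $\xi$,*
$$\mathbb E\|Lf\|\le\frac{H_k}{k}\big(\mathbb E\|L_S\|_F^2\big)^{1/2}.$$

*Proof.* Condition on $(s,\xi)$ and put $z_i=s_ih_i$ for $i\in S$. Then $\sum_iz_i\le0$ and $\sum_iz_i^2\le1$. Write $\bar z_B$ for the average of $z$ over $B$.

Consider the walk with steps $z_{\pi(1)},\dots,z_{\pi(k)}$. Let $\Pi$ partition $S$ according to the linear pieces of its least concave majorant. We break ties by an infinitesimal generic perturbation of $z$ that does not depend on $\pi$. By Fact F.2, the conditional law of $\Pi$ is that of a cycle partition. In particular, $\Pi$ is independent of $(s,\xi)$. Define
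$$f=\sum_{B\in\Pi}(\bar z_B)_+\ s\circ\mathbf 1_B,$$
extended by zero outside $S$.

The majorant has slope $\bar z_B$ on $B$. So the partial sums of $s_{\pi(i)}f_{\pi(i)}$ dominate the majorant, and hence the walk. Also $\langle s,f_S\rangle\ge0$. Proposition 3(ii) now gives $h-f\in D_*$.

The average $\bar z_{B_l}$ over a uniform $l$-subset has nonpositive mean and variance at most $1/(lk)$. So $\mathbb E(\bar z_{B_l})_+^2\le1/(lk)$, and (4) gives
$$\mathbb E\sum_{B\in\Pi}|B|(\bar z_B)_+^2\le\frac{H_k}k .$$
Since $s$, $L$ and $\Pi$ are independent, (4) also gives
$$\mathbb E\sum_{B\in\Pi}\frac{\|L_S(s\circ\mathbf 1_B)\|^2}{|B|}=\frac{H_k}k\,\mathbb E\|L_S\|_F^2 .$$
Apply the Cauchy–Schwarz inequality to $\|Lf\|\le\sum_B(\bar z_B)_+\|L_S(s\circ\mathbf 1_B)\|$. ∎

*Proof of Theorem 7.* Shrinking one nonzero coordinate of $w^*$ is a direction in $D_*$. So $\lambda_*\le\min_{i\in S}\|x_i\|\le1$. The cone $D_1$ depends only on $s$. Choose a unit vector $h=h(s)\in D_1$ with $\|Xh\|=\lambda_1$, and take $f$ from Lemma D.1. Then
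$$\lambda_*(1-\|f\|)\le\lambda_*\|h-f\|\le\|X(h-f)\|\le\lambda_1+\|Xf\|.$$
Hence $\lambda_*-\lambda_1\le\|f\|+\|Xf\|$. The lemma with $L=I$ and $L=X$ gives the first bound.

For the second bound, the integrand vanishes unless $\lambda_1>0$ and $e_1>0$. In that case choose a unit vector $h=h(s,\xi)\in D_1$ with $\langle\xi,Xh\rangle=e_1\|Xh\|$. Otherwise choose any unit vector of $D_1$. Since $\langle\xi,X(h-f)\rangle\le e_*\|X(h-f)\|$, in the first case
$$\lambda_1(e_1-e_*)\le(e_1-e_*)\|Xh\|\le e_*\|Xf\|+|\xi^\top Xf|.$$
Divide by $1+e_*$, and apply the lemma with $L=X$ and $L=\xi^\top X$. Both satisfy $\mathbb E\|L_S\|_F^2\le k$. ∎

*Proof of Corollary 9.* We may assume that $\theta^2n$ exceeds a large constant. Let $\mathcal G$ be the event that $\mathrm{sd}(\Sigma^{1/2}D_*)\le(1+\theta/2)n$. It depends only on $w^*$. By Proposition 3(i) and Fact F.6, the probability that some symmetric regularizer recovers $w^*$ from $X^{(n)}$ is at most $\mathbb P(\mathcal G)+4e^{-\theta^2n/144}$.

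Now compute margins for the design $X^{(n')}/\sqrt{n'}$. On $\mathcal G$, we have $\mathrm{sd}(\Sigma^{1/2}D_*)^{1/2}\le(1-\theta/8)\sqrt{n'}$. Fact F.5 with $x=\theta\sqrt{n'}/32$ then gives $\lambda_*\ge\theta\sqrt\mu/16$, except with probability $e^{-c\theta^2n}$.

Apply Theorem 7 conditionally on the design. Margins are homogeneous in the design, and the $S$-columns have expected Frobenius norm at most $\sqrt k$. So $\mathbb E[\lambda_*-\lambda_1]\le2H_k/\sqrt k$, and Markov's inequality gives
$$\mathbb P\big(\lambda_*\ge\theta\sqrt\mu/16,\ \lambda_1=0\big)\le\frac{32H_k}{\theta\sqrt{\mu k}}.$$
Finally, $\lambda_1>0$ implies that $\ell_1$ recovers $w^*$. ∎

## E. Proof of Theorem 8

In the next three lemmas, $A\subseteq\{\pm1\}^k$ has $p2^k>0$ elements, and $s$ is uniform on the whole cube.

**Lemma E.1.** *There are numbers $\epsilon_1,\dots,\epsilon_k$ with $\sum_i\epsilon_i^2\le4\log(1/p)$, and vectors $z^1,\dots,z^k$ depending on $s$, with the following properties.*

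1. *Each $z^j$ is a convex combination of vectors $(x-x')/2$, where $x,x'\in A$ agree in all coordinates before $j$.*
2. *For all $i\ge j$, $\ \mathbb E(z_i^j-s_i)^2\le\epsilon_i^2$.*

*Proof.* Let $x$ be uniform on $A$, and put $b_i(x_{<i})=\mathbb E[x_i\mid x_{<i}]$. A sign with mean $b$ has relative entropy at least $b^2/2$ with respect to a fair sign. The chain rule therefore gives $\sum_i\mathbb Eb_i^2\le2\log(1/p)$. Set $\epsilon_i^2=2\,\mathbb Eb_i^2$.

Fix $j$. We construct two vectors $x^+$ and $x^-$. Give them the same first $j-1$ coordinates, drawn from the law of $x_{<j}$ independently of $s$. For $i=j,\dots,k$ and each of the two vectors, let $b=b_i(x^\p_{<i})$ be the conditional mean at its own prefix. Using fresh randomness, set $x_i^\pm=\operatorname{sgn}(b)$ with probability $|b|$, and $x_i^\pm=\pm s_i$ otherwise.

The sign $s_i$ is independent of $x^\pm_{<i}$, so $\mathbb E[x_i^\pm\mid x^\pm_{<i}]=b$. By induction, both vectors are uniform on $A$. Moreover,
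$$\mathbb E[x_i^\pm\mid s,x^\pm_{<i}]\mp s_i=b\mp|b|s_i,$$
and the right side has second moment $\epsilon_i^2$. By Jensen's inequality, $z^j=\frac12\mathbb E[x^+-x^-\mid s]$ has both properties. ∎

The bounds $\epsilon_i$ do not depend on $j$. This is what makes the next lemma independent of the size of the weights.

**Lemma E.2 (fixed weights).** *Let $a_1\ge\dots\ge a_k\ge1$, define $\nu_j$ by (6), and put $u=\sum_j\nu_j\,a\circ z^j$. Then $\|u\|_\infty\le1$ and $\mathbb E\|u-s\|^2\le4\log(1/p)$. In particular, if $x\circ a\in Q$ for all $x\in A$, then*
$$\mathbb E\operatorname{dist}(s,Q)^2\le4\log(1/p).$$

*Proof.* Since $z_i^j=0$ for $j>i$, we have $u_i=\sum_{j\le i}a_i\nu_jz_i^j$. This is a convex combination. So $|u_i|\le1$ and $\mathbb E(u_i-s_i)^2\le\epsilon_i^2$. Under the last hypothesis, each $a\circ z^j$ lies in $Q$. Since $\sum_j\nu_j\le1$, so does $u$. ∎

**Lemma E.3 (weights depending on the signs).** *Let $B_1,\dots,B_q$ be a fixed partition of $S$. Suppose that for each $x\in A$ there are $\alpha_1(x),\dots,\alpha_q(x)\ge1$ such that*
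$$g(x)=\sum_b\alpha_b(x)\,x\circ\mathbf 1_{B_b}\in Q.$$
*Then $\mathbb E\operatorname{dist}(s,Q)^2\le C\big(\log(1/p)+q^2\log(2k)\big)$.*

*Proof.* The weights are unbounded, so we cannot round them to a finite grid. We round two families of bounded quantities instead. Put $\omega=1/(4k^3)$.

*Step 1: ratios.* By the pigeonhole principle, there is $A_1\subseteq A$ with $|A_1|\ge|A|\,\omega^{q^2}/q!$ on which, after relabeling the blocks:

- $\alpha_1\ge\dots\ge\alpha_q$;
- each of the functions $1/\alpha_j$ and $\alpha_b/\alpha_j$, for $b>j$, varies by at most $\omega$.

Here we use that these are at most $q^2$ functions with values in $(0,1]$.

Let $\bar\alpha$ be the weights of one fixed element of $A_1$, and put $\bar a=\sum_b\bar\alpha_b\mathbf 1_{B_b}$. For $x\in A_1$, define $G_j(x)=g(x)/\alpha_j(x)$. This vector lies in $Q$ and in $(1/\bar\alpha_j+\omega)Q$. On the blocks $B_j,\dots,B_q$, its entries are bounded by $1$ and are within $\omega$ of those of $\bar a\circ x/\bar\alpha_j$.

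*Step 2: the heavier blocks.* For each $j$, group the elements of $A_1$ by their signs on $B_1,\dots,B_{j-1}$. Let $\phi_j(x)$ be the restriction of $G_j(x)$ to these blocks. Within one group, the vectors $\phi_j(x)$ span a space of dimension less than $q$.

Choose elements $x^{(l)}$ of the group such that the vectors $\phi_j(x^{(l)})$ form a basis of this space of maximal volume. By Cramer's rule,
$$\phi_j(x)=\sum_l\gamma_{jl}(x)\,\phi_j(x^{(l)}),\qquad|\gamma_{jl}(x)|\le1 .$$
Padding with zeros, this defines $q^2$ functions $\gamma_{jl}:A_1\to[-1,1]$. Choose $A_2\subseteq A_1$ with $|A_2|\ge|A_1|(\omega/2)^{q^2}$ on which each of them varies by at most $\omega$.

*Step 3: cancellation.* Let $x,x'\in A_2$ agree on $B_1,\dots,B_{j-1}$. Using the basis of their group, put
$$Y=\tfrac12\big(G_j(x)-G_j(x')\big)-\tfrac12\sum_l\big(\gamma_{jl}(x)-\gamma_{jl}(x')\big)G_j(x^{(l)}).$$
By Step 2, $Y$ vanishes on $B_1,\dots,B_{j-1}$. By Steps 1 and 2, it lies in $(1/\bar\alpha_j+2q\omega)Q$. Its entries are within $\omega+q\omega/2\le2q\omega$ of those of $\bar a\circ(x-x')/(2\bar\alpha_j)$. Thus
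$$\frac{\bar a\circ(x-x')}{2\bar\alpha_j}\in\Big(\frac1{\bar\alpha_j}+2q\omega\Big)Q+2q\omega[-1,1]^k. \tag{7}$$

*Step 4: averaging.* Order the coordinates block by block, and take $u$ from Lemma E.2 applied to $A_2$ and $\bar a$. The coefficient $\nu_i$ can be nonzero only when $i$ is the first coordinate of a block $B_j$, and then $\nu_i\bar\alpha_j\le1$. Summing at most $q$ terms and using (7), we obtain
$$u\in(1+\kappa)Q+\kappa[-1,1]^k,\qquad\kappa=2q^2\omega\le\frac1{2k}.$$
Write $u=(1+\kappa)u'+u''$ with $u'\in Q$ and $\|u''\|_\infty\le\kappa$. Since $\|u\|_\infty\le1$, we have $\|u'\|_\infty\le1$. Hence $\|u-u'\|\le2\kappa\sqrt k\le1$, and
$$\mathbb E\operatorname{dist}(s,Q)^2\le2+8\log\frac{2^k}{|A_2|}\le2+8\big(\log(1/p)+\log q!+q^2\log(32k^6)\big).\qquad∎$$

*Proof of Theorem 8.* Under Assumption 5, (2) is Lemma E.2 with $Q=(1-\eta)K$.

Under Assumption 4, let $Q$ be the set of points within distance $1$ of $(1-\eta)K$. A small increase of its entries makes an ordered certificate strictly ordered. So Lemma C.1 gives $p\le\mathbb P(\mathcal E_Q)\le\mathbb P(\mathcal F_Q)$. By (3) and Markov's inequality,
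$$\mathbb P\big(q>\log_2(4k/p)\big)\le p/2 .$$
Hence there is a fixed partition with at most $\log_2(4k/p)$ blocks for which $\mathcal F_Q$ holds on a fraction at least $p/2$ of the sign vectors. Lemma E.3 and the bound $\operatorname{dist}(s,(1-\eta)K)\le1+\operatorname{dist}(s,Q)$ give (2).

The distance to $(1-\eta)K$ is convex and $1$-Lipschitz, and by (2) it has a median at most $2t$. By Fact F.4, with probability at least $1-\beta$,
$$\text{there is }u\in(1-\eta)K\text{ with }\|u-s\|\le\tau. \tag{8}$$

(i) On this event, $\|u\|\ge\sqrt k/2$. Write $u=X_S^\top v$ with $\|X_{\bar S}^\top v\|_\infty\le1$, and set $M=u(s-u)^\top/\|u\|^2$. Then $\|M\|\le2\tau/\sqrt k$ and $(X_S(I+M))^\top v=s$. So $w^*$ is an $\ell_1$-minimizer for the new design.

(ii) Assume (8), and let $h\in D_1\cap\ker X$ be a unit vector. By (5),
$$\|h_{\bar S}\|_1\le-\langle s,h_S\rangle\le(1-\eta)\|h_{\bar S}\|_1+\tau .$$
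Therefore $h$ lies in the deterministic set
$$T=\{h\in\ker X:\ \|h\|=1,\ \|h_{\bar S}\|_1\le\tau/\eta\}.$$
If $T$ is empty, we are done. Otherwise, for a uniform sign vector $s'$, (5) and (2) give
$$\mathbb E\sup_{h\in T}\langle s',h_S\rangle\le\tau/\eta+\mathbb E\operatorname{dist}(s',K)\le2\tau/\eta .$$

The function $b\mapsto\mathbb E\sup_{h\in T}\langle b\circ s',h_S\rangle$ is convex and takes the same value at all vertices of $[-1,1]^k$. It is therefore at most $2\|b\|_\infty\tau/\eta$. Conditioning on the absolute values of a standard Gaussian vector $\zeta$, we get
$$\mathrm w(T)\le\frac{2\tau}\eta\,\mathbb E\|\zeta_S\|_\infty+\frac\tau\eta\,\mathbb E\|\zeta_{\bar S}\|_\infty\le\frac{3\tau}\eta\sqrt{2\log(2d)} .$$
Apply Fact F.5 with $x=\sqrt{2\log(1/\beta)}\le\tau$. With probability at least $1-\beta$, the kernel of the appended rows misses $T$. Together with (8), this shows that $\ell_1$ recovers $w^*$ with probability at least $1-2\beta$. ∎

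## F. Useful Results

**Fact F.1 (Zaslavsky 1977).** *Let $U\subseteq\mathbb R^k$ be open and convex. The number of strict orderings of the coordinates that occur in $U$ equals the number of permutations whose fixed subspace meets $U$.*

Zaslavsky's theorem counts the regions of a hyperplane arrangement that meet $U$. The count is the sum of the absolute values of the Möbius function over the flats that meet $U$. For the hyperplanes $a_i=a_j$, the flats correspond to partitions. The absolute value of the Möbius function is $\prod_B(|B|-1)!$, which is the number of permutations with that cycle partition.

**Fact F.2 (Spitzer 1956).** *Suppose that distinct nonempty index sets give distinct averages of $z_1,\dots,z_k$. Form a walk from these steps in uniform random order. The partition of the indices given by the linear pieces of its least concave majorant has the law of the cycle partition $\Pi$.*

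**Fact F.3 (Sparre Andersen; see Kabluchko, Vysotsky, and Zaporozhets 2017).** *Suppose that the law of $(z_1,\dots,z_k)$ is invariant under signed permutations, and that almost surely no partial sum vanishes. Then all $k$ partial sums are positive with probability $\binom{2k}k4^{-k}$.*

**Fact F.4 (Talagrand 1996).** *If $F$ is convex and $1$-Lipschitz on $\mathbb R^k$, and $s$ is a uniform sign vector, then $\mathbb P(|F(s)-\operatorname{med}F(s)|\ge x)\le4e^{-x^2/16}$ for all $x>0$.*

**Fact F.5 (Gordon; see Tropp 2015).** *Let $G$ be a standard Gaussian matrix with $m$ rows, and let $T$ be a set of unit vectors. For every $x>0$, with probability at least $1-e^{-x^2/2}$,*
$$\inf_{h\in T}\|Gh\|\ge\sqrt{m-1}-\mathrm w(T)-x .$$

**Fact F.6 (Amelunxen et al. 2014, Theorem 7.1).** *Let $G$ be a standard Gaussian matrix with $n$ rows, and let $D$ be a closed convex cone with $\mathrm{sd}(D)\ge n$. Then*
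$$\mathbb P(D\cap\ker G=\{0\})\le4\exp\Big(-\frac{(\mathrm{sd}(D)-n)^2}{16\,\mathrm{sd}(D)}\Big).$$
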